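# One voltage histogram generically determines the colored conductance noise of a passive membrane, up to the unit of time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindner and Longtin showed that the formulas proposed for the stationary voltage density of a passive membrane with colored Gaussian conductance noise are not exact. These formulas were meant for estimating synaptic parameters, and we ask what the exact density determines. Consider $D$ independent Ornstein-Uhlenbeck sources, at least two of them conductances. Assume that no reversal potential equals the intensity-weighted mean of the reversal potentials, which is automatic for the usual excitatory and inhibitory input. We prove that, for almost all values of the time constants, no other model with at most $D$ sources has the same stationary voltage distribution, apart from a change of the unit of time. One histogram thus fixes all reversal potentials, and all noise intensities and correlation times in units of the membrane time constant. For a single conductance with nonzero driving force and no current noise, we prove a nonparametric version without exceptional parameters. The histogram then determines the whole correlation function of the conductance, up to the unit of time, among correlation functions that are nonnegative, integrable and analytic for $t\ge0$. These are uniqueness theorems, and we make no claim about numerical conditioning.

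## 1 Introduction

The synaptic input to a cortical neuron is often described by a few Gaussian conductances with finite correlation times (Destexhe et al., 2001). An experimenter sees only the resulting voltage. Rudolph and Destexhe (2003, 2005) proposed formulas for its stationary density, so that synaptic parameters could be read from a measured histogram. Lindner and Longtin (2006), abbreviated L&L below, showed that neither formula is exact. They also computed the mean voltage exactly and found that it diverges when the conductance noise is strong.

This leaves open the question behind the formulas: which parameters does the histogram determine? The solvable cases suggest that it determines few. With current noise alone the density is Gaussian and carries two numbers. The white-noise and static densities of L&L contain no correlation times. In the extended formula of Rudolph and Destexhe, the intensity $Q$ and correlation time $\tau$ of a conductance enter only through $Q/(1+\beta\tau)$, where $1/\beta$ is the effective membrane time constant. Accordingly, the standard estimation method uses two histograms and takes correlation times and reversal potentials as known (Rudolph et al., 2004). Correlation times are obtained from power spectra (Piwkowska et al., 2008), and the single-recording method of Pospischil et al. (2009) uses the time course of the voltage.

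The closest mathematical result that we know is due to Behme and Lindner (2015). For linear equations driven by two independent Lévy processes, they give conditions under which the stationary law determines one process when the other is known. Their noise has no memory. Recent work on recovering diffusions from steady states uses the law of the full state (Liu and Liu, 2025) or interventions on the system (Salehkaleybar, 2026). In our problem all noise variables are hidden, and only one marginal density is observed.

Here we show that this marginal generically determines the whole model, up to the unit of time, under the assumptions of Theorem 1. The proof starts from the divergence found by L&L. We continue the fractional moments of the voltage past the order at which they diverge. The poles of the continuation reveal the correlation times. Their residues are unknown, but certain ratios of residues are explicit, and these reveal the other parameters. A separate convexity argument treats one conductance with a general correlation function.

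Section 2 introduces the model and states the theorems. Section 3 studies the continued moments. Sections 4 and 5 prove the two theorems, and Section 6 treats finitely many measurements. We discuss the results in Section 7. The appendix proves analytic dependence on the parameters.

## 2 Basic model

After division by the capacitance, the current balance equation reads

$$
\dot V=-\beta(V-\Delta)-\sum_{j\le d}y_j\,(V-E_j)+\sum_{d<j\le D}y_j . \tag{1}
$$

The first $d$ sources are conductances with reversal potentials $E_j$, and the others are currents. Leak, mean conductances and constant currents are contained in $\beta>0$ and $\Delta$. We write $y_j=\sqrt{Q_j\gamma_j}\,x_j$, where the $x_j$ are independent, centered, stationary Gaussian processes with

$$
\langle x_j(0)x_j(t)\rangle=e^{-\gamma_j|t|}.
$$

Thus $Q_j>0$ is the noise intensity and $\gamma_j=1/\tau_j>0$ is the *rate* of source $j$. L&L consider $d=2$ and $D\le3$. We put

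$$
Q=\sum_{j\le d}Q_j,\qquad \bar E=Q^{-1}\sum_{j\le d}Q_jE_j .
$$

Equation (1) has the form

$$
\dot V=B-GV,\qquad G=\beta+a\cdot x,\qquad B=\beta\Delta+b\cdot x .
$$

For a conductance, $a_j=\sqrt{Q_j\gamma_j}$ and $b_j=a_jE_j$. For a current, $a_j=0$ and $b_j=\sqrt{Q_j\gamma_j}$. We call the model *nondegenerate* if the vectors $a$ and $b$ are linearly independent. The stationary voltage at time zero is

$$
V=\int_0^\infty B(-t)\,w_t\,dt,\qquad w_t=\exp\Big[-\int_0^tG(-t')\,dt'\Big]. \tag{2}
$$

We also use $u=\int_0^\infty w_t\,dt$. Both integrals converge almost surely because $\beta>0$.

A change of the unit of time multiplies $\beta$, the $\gamma_j$ and the $Q_j$ by a common factor. It does not affect the law of $V$. Generically this is the only ambiguity.

**Theorem 1.** *Fix $D\ge d\ge2$, $\Delta$, the intensities $Q_j$ and the reversal potentials $E_j$, with*

$$
E_j\ne\bar E\quad\text{for all } j\le d. \tag{3}
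$$

*For Lebesgue-almost every $(\beta,\gamma)\in(0,\infty)^{1+D}$ the following holds. Any model (1) with at most $D$ sources and the same stationary law of $V$ coincides with the given one, up to the unit of time and the numbering of the sources.*

The competing model need not be generic and need not satisfy (3). Its reversal potentials and its number of conductances are free. Condition (3) holds whenever the $E_j$ take exactly two values.

Some exceptional set is unavoidable. If $\gamma_1=\gamma_2$, a rotation of $(x_1,x_2)$ changes the parameters but not the law of $V$.

For one conductance we can drop both the exceptional set and the exponential form of the correlations. Let $\mathcal C$ be the class of nonzero stationary covariance functions that are nonnegative, integrable, and real analytic on $[0,\infty)$, one-sidedly at $0$. It contains sums of exponentials with positive weights, and the covariances produced by alpha-function synapses.

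**Theorem 2.** *Let $G$ be a stationary Gaussian process with mean $\beta>0$ and covariance $C\in\mathcal C$. Among such processes, the law of $u$ determines $\beta$ and $C$. Consequently, among the models*

$$
\dot V=-\beta(V-\Delta)-(G-\beta)(V-E),\qquad \Delta\neq E,
$$

*the stationary law of $V$ determines $E$ and $\Delta$, and it determines $\beta$ and $C$ up to the unit of time.*

## 3 Moments of the voltage beyond their divergence

### 3.1 The threshold of divergence

Let $\mu$ be the standard Gaussian measure on $\mathbb R^D$, and let $(f,g)=\int fg\,d\mu$. For real $s$ define

$$
H_s=\sum_j\gamma_j(\partial_j^2-x_j\partial_j)-sG,\qquad \lambda(s)=Qs^2-\beta s,\qquad \alpha_j=a_j/\gamma_j .
$$

The operator $H_s$ is a displaced harmonic oscillator. Its eigenvalues are $\lambda(s)-n\cdot\gamma$, where $n\in\mathbb N^D$ and $\mathbb N=\{0,1,\dots\}$. An orthonormal basis of eigenfunctions is

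$$
\phi_{n,s}=\prod_j e^{-s\alpha_jx_j-s^2\alpha_j^2}\,\frac{\mathrm{He}_{n_j}(x_j+2s\alpha_j)}{\sqrt{n_j!}} .
$$

The generating function of the Hermite polynomials gives

$$
(1,\phi_{n,s})=\prod_je^{-s^2\alpha_j^2/2}\,\frac{(s\alpha_j)^{n_j}}{\sqrt{n_j!}} . \tag{4}
$$

It also shows that $O_{mn}=(\phi_{m,s+1},\phi_{n,s})$ is a product over $j$. For $m_j\ge n_j$ the $j$th factor is

$$
e^{-\alpha_j^2/2}\sqrt{n_j!/m_j!}\;\alpha_j^{m_j-n_j}\,L_{n_j}^{(m_j-n_j)}(\alpha_j^2), \tag{5}
$$

where $L$ is a Laguerre polynomial. For $m_j<n_j$, exchange $m_j$ and $n_j$ and replace $\alpha_j$ by $-\alpha_j$.

Call $n$ *pure* if $n_j=0$ for all $j>d$. For $s>0$, expression (4) is nonzero exactly when $n$ is pure. Also, $O_{mn}\ne0$ if $m$ and $n$ are pure and have disjoint supports.

The next lemma extends the condition of L&L for a finite mean. For additive white noise, the same threshold appears in Majda and Tong (2019).

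**Lemma 1.** *In a nondegenerate model $V$ is unbounded above and below, and $\langle|V|^p\rangle$ is finite for $0<p<\beta/Q$ and infinite for $p>\beta/Q$. In a degenerate model $V$ is Gaussian or bounded on one side.*

*Proof.* If $a=0$, then $V$ is Gaussian. If $b=Ea$, then $V=E+\beta(\Delta-E)u$ with $u>0$.

Now let the model be nondegenerate. We have $\langle w_t^p\rangle\le e^{\lambda(p)t}$. By (2), $|V|\le\sum_{k\ge0}w_kX_k$, where the $X_k$ are identically distributed and have all moments. If $p<\beta/Q$, Hölder's inequality shows that $\langle(w_kX_k)^p\rangle$ decays exponentially. Hence $\langle|V|^p\rangle<\infty$.

Choose a vector $e$ with $a\cdot e=0$ and $b\cdot e=1$, and a smooth nonzero $h\ge0$ with compact support in $t<0$. By the Cameron-Martin theorem, the shift $x\to x+c\,h(t)e$ preserves null sets for each real $c$. It fixes $G$ and $x(0)$, and it adds $c\int h(-t)w_t\,dt$ to $V$. Therefore $V$ is unbounded on both sides and is not a function of $x(0)$.

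Resample the noise before time $-T$, conditionally on $x(-T)$, and call the resulting voltage $\tilde V$. Then $V-\tilde V=w_T[V(-T)-\tilde V(-T)]$. By the Feynman-Kac formula,

$$
\langle|V-\tilde V|^p\rangle\ge(1,e^{TH_p}f).
$$

Here $f(x)$ is the mean of $\min(1,|V_1-V_2|^p)$ for two independent copies of $V$ given $x(0)=x$. We have just seen that $f\ne0$. Since $f\ge0$ and $\phi_{0,p}>0$, the right side is asymptotic to a positive multiple of $e^{\lambda(p)T}$. The left side is at most $2^{p+1}\langle|V|^p\rangle$, which is therefore infinite for $p>\beta/Q$. ∎

### 3.2 Continuation in the order of the moment

From now on the model is nondegenerate. With the principal branch of the power, put

$$
\Psi_s(x)=\langle(V+i)^s\mid x(0)=x\rangle,\qquad \mathcal M(s)=(1,\Psi_s),\qquad F=B+iG .
$$

Let $\theta$ denote the list of all parameters. The following lemma is proved in the appendix, where the function spaces are specified.

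**Lemma 2.** *Near a nondegenerate model, after a parameter-dependent unitary change of variables, the following statements hold.*

*(a) The vectors $1,\phi_{n,s}$ and the operators $F,H_s$ are analytic in $(s,\theta)$.*

*(b) Near any real point $(\delta,s,\theta)$,*

$$
(\delta-H_s)^{-1}=\sum_m\frac{\phi_{m,s}\,(\phi_{m,s},\,\cdot\,)}{\delta+m\cdot\gamma-\lambda(s)}+\text{an analytic operator}. \tag{6}
$$

*The sum runs over the finitely many $m$ whose denominator vanishes at that point.*

*(c) For some $p>0$, $\Psi_s$ is analytic in $(s,\theta)$ for $s<p$.*

*(d) The voltage has a density $\rho_\theta(v)$ that is jointly real analytic in $(v,\theta)$.*

We may take $2p<\beta/Q$. Note that $\frac{d}{dt}(V+i)^s=sF(V+i)^{s-1}-sG(V+i)^s$. For a test function $f$, stationarity of $\langle f(x)(V+i)^s\rangle$ therefore gives $H_s\Psi_s=-sF\Psi_{s-1}$ when $s<p$. That is,

$$
\Psi_s=T_s\Psi_{s-1},\qquad T_s=s(-H_s)^{-1}F. \tag{7}
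$$

This is an operator version of a recursion known for exponential functionals of Lévy processes (Carmona et al., 1997), where it is also used for meromorphic continuation (Kuznetsov et al., 2012). By (6), it continues $\Psi_s$ and $\mathcal M(s)$ meromorphically along the whole real axis, jointly with the parameters. The continued $\mathcal M$ depends only on the law of $V$.

For the rest of Sections 3 and 4, choose the unit of time so that $Q=1$. The positive solution of $\lambda(s)=n\cdot\gamma$ is

$$
s_n=\tfrac12\Big(\beta+\sqrt{\beta^2+4n\cdot\gamma}\Big).
$$

All poles lie among the numbers $s_n+r$ with $r\in\mathbb N$. For any integer $q$,

$$
\lambda(s_n+q)=n\cdot\gamma+q^2+q\sqrt{\beta^2+4n\cdot\gamma}. \tag{8}
$$

Suppose that $\beta,\gamma_1,\dots,\gamma_D$ are algebraically independent over $\mathbb Q$. By (8) the numbers $s_n+r$ are then pairwise distinct, so all poles are simple. The residue of $\Psi_s$ at $s_n$ is a nonzero multiple of $A_n\phi_{n,s_n}$, where

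$$
A_n=(\phi_{n,s_n},F\Psi_{s_n-1}).
$$

The residues at $s_n+1$ and $s_n+2$ follow by applying (7). Hence, if $\mathcal M$ has a pole at $s_n$, then $n$ is pure. Moreover, the residues of $\mathcal M$ at $s_n+1$ and $s_n+2$, divided by the residue at $s_n$, are

$$
R_n^{(1)}=\frac{(1,T_{s+1}\phi_{n,s})}{(1,\phi_{n,s})},\qquad
R_n^{(2)}=\frac{(1,T_{s+2}T_{s+1}\phi_{n,s})}{(1,\phi_{n,s})},\qquad s=s_n. \tag{9}
$$

The unknown amplitude $A_n$ has cancelled.

We need one matrix element. Subtracting the eigenvalue equations in the variable $x_j$, for $j\le d$, gives

$$
(\phi_{m,s+1},a_jx_j\phi_{n,s})=[(m_j-n_j)\gamma_j-(2s+1)Q_j]\,O_{mn}.
$$

Let $m,n$ be pure, with $\lambda(s)=n\cdot\gamma$ and $\lambda(s+1)=m\cdot\gamma$. Summation over $j$ shows that the matrix element of $G$ vanishes, and that

$$
(\phi_{m,s+1},F\phi_{n,s})=O_{mn}\,\Pi_{mn}(s), \tag{10}
$$

$$
\Pi_{mn}(s)=[E(m)-E(n)]\lambda(s)+[E(m)-\bar E](2s+1)+\beta[\Delta-E(m)]. \tag{11}
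$$

Here $E(n)=\sum_{j\le d}n_j\gamma_jE_j/(n\cdot\gamma)$, so $\Pi_{mn}$ depends only on the directions of $m$ and $n$. For $n=0$ the first term of (11) is omitted.

### 3.3 The poles are present

Fix the data of Theorem 1 and let $\omega=(\beta,\gamma)$ range over $\Omega=(0,\infty)^{1+D}$. By (3) all these models are nondegenerate.

Call a function of $\omega$ *meromorphic* if it is locally a quotient of real-analytic functions, with complex values allowed. On a connected domain, such a function vanishes either identically or only on a null set. The functions $A_n$ and, for pure $n$, $R_n^{(r)}$ are meromorphic. Indeed, by (8) none of the denominators $m\cdot\gamma-\lambda(s_n+q)$ with $q\ne0$ vanishes identically.

A *wall* is a set $\{\lambda(s_n+q)=\eta\}$, where $q\ge1$ and $\eta$ is a linear form in $\gamma$. Expression (8) has a positive $\beta$-derivative, so a wall is the graph of an analytic function $\beta(\gamma)$ over an open set. Thus almost every point of a wall has rationally independent rates. At such a point the sum in (6) has at most one term.

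For pure $m$, define

$$
J_m(s)=(1,(-H_{s+1})^{-1}\phi_{m,s}).
$$

This function does not involve the currents. We write $e_j$ for the unit vectors of $\mathbb Z^D$.

**Lemma 3.** *(a) For $k\le d$, $M,r\in\mathbb N$ and $n\in\mathbb N^D$, the meromorphic function $J_{Me_k}(s_n+r)$ is not identically zero.*

*(b) For almost every $\omega$ and all $N\ge1$, $\mathcal M$ has poles at $s_{Ne_j}$ for $j\le d$, and at $s_{Ne_1+e_l}+1$ for $l>d$.*

*Proof.* (a) Choose a conductance $j\ne k$ and put $m=(n_j+1)e_j$. By (8), $\lambda(s_n+r+1)-m\cdot\gamma$ is positive for small $\gamma_j$ and negative for large $\gamma_j$. So the wall on which it vanishes is nonempty. At a point of this wall with rationally independent rates, (6) shows that our function has a pole. Its coefficient is $(1,\phi_{m,s_n+r+1})\,O_{m,Me_k}\ne0$.

(b) Consider parameters with $\beta+n\cdot\gamma=1$. There $s_n=1$ and $\Psi_{s_n-1}=\Psi_0=1$, and $A_n$ is analytic nearby by Lemma 2(c). From (10), and from $\phi_{Ne_1+e_l,s}=x_l\phi_{Ne_1,s}$, we find at such parameters

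$$
A_{Ne_j}=(1,\phi_{Ne_j,1})\,[E_j-\bar E+\beta(\Delta-E_j)],\qquad
A_{Ne_1+e_l}=b_l\,(1,\phi_{Ne_1,1}).
$$

The first value is nonzero for small $\beta$ by (3), and the second is nonzero. Hence these amplitudes are nonzero almost everywhere in $\Omega$. With (4), this gives the poles at $s_{Ne_j}$.

For $n=Ne_1+e_l$, averaging over the current variables gives

$$
(1,T_{s_n+1}\phi_{n,s_n})=(s_n+1)\,b_l\,J_{Ne_1}(s_n).
$$

This is nonzero almost everywhere by (a). ∎

The evaluation at $s_n=1$ amounts to continuing the exact mean voltage of L&L into the regime in which the mean diverges.

## 4 Several colored noise sources: proof of Theorem 1

Let $\Omega_0$ be the set of $\omega$ that have algebraically independent coordinates and satisfy Lemma 3(b). Its complement is null. Quantities of the competing model carry a prime.

### 4.1 Positions of the poles

Let $\omega\in\Omega_0$, and let a model with $D'\le D$ sources have the same voltage law. By Lemma 1 it is nondegenerate. We normalize it by $Q'=1$, and Lemma 1 then gives $\beta'=\beta$.

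Each pole in Lemma 3(b) is a pole of $\mathcal M'=\mathcal M$. So for each $n=Ne_j$ and $n=Ne_1+e_l$ there are $n'\in\mathbb N^{D'}$ and $q\in\mathbb Z$ with $s'_{n'}=s_n+q$. By (8),

$$
n'\cdot\gamma'=n\cdot\gamma+q^2+q\sqrt{\beta^2+4n\cdot\gamma}.
$$

The polynomials $\beta^2+4n\cdot\gamma$, $n\ne0$, are irreducible and pairwise nonproportional. Their square roots are therefore linearly independent over $\mathbb Q(\beta,\gamma)$. Only finitely many of them can lie in the rational span of $1$, the $\gamma_j$ and the $\gamma'_j$. Thus $q=0$ and $n\cdot\gamma=n'\cdot\gamma'$ for all large $N$.

Taking differences, we obtain

$$
\gamma_j=\nu_j\cdot\gamma',\qquad \nu_j\in\mathbb Z^{D'},\qquad j=1,\dots,D. \tag{12}
$$

Hence $D'=D$, the $\gamma'_j$ are independent rational linear forms in $\gamma$, and $(\beta,\gamma')$ is algebraically independent. Section 3.2 now applies to the primed model too. For $j\le d$, the vector $\nu_j$ is nonnegative, because $N\nu_j=n'$. It is pure for the primed model, because $\mathcal M'$ has a pole at $s'_{N\nu_j}$. Finally,

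$$
R^{(r)}_{Ne_j}=R'^{\,(r)}_{N\nu_j}\qquad(j\le d,\ N\ge1,\ r=1,2). \tag{13}
$$

### 4.2 An analytic family of competing models

We use two standard facts. The common zero set of any family of real-analytic functions on an analytic manifold is locally the zero set of finitely many of them (Frisch, 1967). Such a set is a countable union of analytic submanifolds (Bierstone and Milman, 1988).

Suppose the theorem fails on a set of $\omega$ that is not null. There are countably many choices of $d'$ and of the vectors $\nu_j$, so one choice occurs on a set that is not null. Fix it.

Consider the manifold of pairs consisting of $\omega$ and a nondegenerate primed model with $\beta'=\beta$, $Q'=1$ and rates given by (12). Remove the closed set on which the primed model is a renumbering of the given one. By Lemma 2(d), the pairs with equal voltage densities form an analytic subset. Its projection to $\Omega$ is not null. By Sard's theorem, the projection is a submersion at some point of one of its submanifolds, and so has a local analytic section.

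We thus obtain a ball $U\subset\Omega$ and a primed model that depends analytically on $\omega\in U$. At each point of $U$ it has the same voltage law as the given model and is not a renumbering of it. Equation (13) holds on $U\cap\Omega_0$, and hence as an identity of meromorphic functions on $U$. We derive a contradiction by comparing their poles.

There are many walls in $U$. Fix $\omega\in U$, $j\le d$, and linear forms $\eta,\delta$ in $\gamma$. Assume that $\eta$ is positive on $U$ and not proportional to $\gamma_j$. For each large integer $M$, put $N=\lfloor M\eta(\omega)/\gamma_j(\omega)\rfloor$. Then the wall

$$
\lambda(s_{Ne_j}+1)=M\eta+\delta \tag{14}
$$

contains a point $\omega_M$, and these points can be chosen to tend to $\omega$. To see this, divide the difference of the two sides by $M$. By (8) it converges locally uniformly to a nonzero linear form that vanishes at $\omega$, and the intermediate value theorem applies.

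We choose $\omega_M$ with rationally independent rates. At $\omega_M$, the number $s=s_{Ne_j}$ is of order $\sqrt M$. Considering the leading coefficient gives the following principle.

**(P)** Let $\Pi$ be a polynomial in $s$ whose coefficients are analytic on $U$ and not all identically zero. For $\omega$ in a dense open subset of $U$, its values at $\omega_M$ and $s=s_{Ne_j}$ satisfy $|\Pi|^{1/M}\to1$. In particular they are eventually nonzero.

Finally, consider a point with rationally independent rates, and let $n$ be pure and $s=s_n$. If $\lambda(s+1)=m\cdot\gamma$ with $m$ pure, then (6) and (10) show that $[m\cdot\gamma-\lambda(s+1)]R_n^{(1)}$ extends analytically to that point, with value

$$
(s+1)\,\frac{(1,\phi_{m,s+1})}{(1,\phi_{n,s})}\;O_{mn}\,\Pi_{mn}(s). \tag{15}
$$

If there is no such $m$, then $R_n^{(1)}$ itself is analytic there. The same statements hold for the primed model.

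### 4.3 Correlation times of the conductances

By (11), for nonzero $m,n$ the polynomial $\Pi_{mn}$ vanishes identically exactly when

$$
E(m)=E(n)=\bar E=\Delta\quad\text{on } U. \tag{16}
$$

By (3), $\Pi_{e_ke_j}\not\equiv0$ for all $j,k\le d$. Use the walls (14) with $j=1$, $\eta=\gamma_2$ and $\delta=0$. By (P), the unprimed value (15) is nonzero for large $M$. By (13), so is the primed one. Thus $\Pi'_{\nu_2\nu_1}\not\equiv0$.

Let $h\le d'$ be a conductance of the primed model. We claim that, for some $j\in\{1,2\}$, the vector $e_h$ is not parallel to $\nu_j$ and $\Pi'_{e_h\nu_j}\not\equiv0$. If $e_h$ is parallel to one of $\nu_1,\nu_2$, choose the other and use criterion (16). If it is parallel to neither and both polynomials vanished, then (16) would give $\Pi'_{\nu_2\nu_1}\equiv0$. This proves the claim.

Now use (14) with this $j$, with $\eta=\gamma'_h$ and with $\delta=0$. The primed indices are $m'=Me_h$ and $n'=N\nu_j$. By (5), the only factor of $O'_{m'n'}$ that could vanish is

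$$
L_{n'_h}^{(M-n'_h)}(\alpha_h'^{\,2}),\qquad\text{where}\quad \frac{n'_h}{M}\to\frac{\nu_{jh}\gamma'_h}{\gamma_j}<1 .
$$

For $a>1$, the polynomial $L_k^{(a)}(z)$ has no zero in $0<z<(a^2-1)/(4k+2a+2)$. Indeed, $f=e^{-z/2}z^{(a+1)/2}L_k^{(a)}$ satisfies (Szegő, 1975, eq. 5.1.2)

$$
f''=\Big(\frac14+\frac{a^2-1}{4z^2}-\frac{2k+a+1}{2z}\Big)f .
$$

It starts from $f(0)=0$, is initially positive, and is convex on that interval for as long as it is positive. In our case the length of the interval tends to infinity, while $\alpha'_h$ stays bounded. So $O'_{m'n'}\ne0$ for large $M$.

By (P) and (15), for suitable $\omega$ the right side of (13), with $r=1$, has a pole at $\omega_M$ for all large $M$. The left side must have one too. Hence $M\gamma'_h=m\cdot\gamma$ at $\omega_M$ for some pure $m$. The rates at $\omega_M$ are rationally independent, so this is an identity of linear forms. Since it holds for all large $M$, the form $\gamma'_h$ is a nonnegative integer combination of $\gamma_1,\dots,\gamma_d$.

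Together with (12), this shows that the two sets of conductance rates generate the same additive monoid. Each set is linearly independent, so it consists of exactly the irreducible elements of that monoid. After renumbering, $d'=d$ and $\gamma'_j=\gamma_j$ for $j\le d$.

### 4.4 Intensities and reversal potentials

Let $j,k\le d$ be distinct, and use (14) with $\eta=\gamma_k$ and $\delta=0$. For $n=Ne_j$ and $m=Me_k$, formulas (4) and (5) turn (15) into

$$
\frac{(s+1)^{M+1}}{M!\,(-s)^N}\;e^{-(s+1)|\alpha|^2}\,\alpha_k^{2M}\,\Pi_{e_ke_j}(s).
$$

Therefore, at $\omega_M$,

$$
e^{-(s+1)|\alpha|^2}\alpha_k^{2M}\,\Pi_{e_ke_j}(s)=e^{-(s+1)|\alpha'|^2}\alpha_k'^{\,2M}\,\Pi'_{e_ke_j}(s). \tag{17}
$$

In particular $\Pi'_{e_ke_j}\not\equiv0$. Take $M$th roots of the absolute values. By (P) and $s=O(\sqrt M)$, we get $\alpha_k=\alpha'_k$ on a dense subset of $U$, and so on $U$. Since $\alpha_k^2=Q_k/\gamma_k$, all conductance intensities agree.

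Equation (17) now says that $\Pi_{e_ke_j}-\Pi'_{e_ke_j}$ vanishes at the points $\omega_M$. By (P) it vanishes identically. From (11),

$$
E_k-\bar E=E_k'-\bar E',\qquad \Delta-E_k=\Delta'-E'_k .
$$

So $\Delta'=\Delta+v$ and $E'_k=E_k+v$ for a common function $v$ on $U$.

Apart from the current terms, which do not contribute to $R^{(1)}_n$ for pure $n$, this means $F'=F+vG$. At $s=s_n$ we have $G\phi_{n,s}=-H_{s+1}\phi_{n,s}$. Hence $R_n'^{\,(1)}=R_n^{(1)}+(s+1)v$, and (13) forces $v=0$.

### 4.5 Current noise

The two models now have the same conductance part. In this subsection $H_s$ denotes the operator of that part alone. For $n=Ne_j$, $j\le d$, and $s=s_n$, put

$$
Y_n(\delta)=\big(1,(-H_{s+2})^{-1}(\delta-H_{s+1})^{-1}\phi_{n,s}\big).
$$

A current $l$ contributes to $R_n^{(2)}$ only when the term $b_lx_l$ is taken from both factors $F$ in (9). So (13) with $r=2$ becomes

$$
\sum_{l>d}b_l^2\,Y_n(\gamma_l)=\sum_{l>d}b_l'^{\,2}\,Y_n(\gamma'_l). \tag{18}
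$$

On each side, the current rates are linearly independent modulo the span of $\gamma_1,\dots,\gamma_d$.

Let $\delta$ be a current rate from either side. Use (14) with $\eta=\gamma_k$, where $k\le d$ and $k\ne j$. Since $\delta$ involves some $\gamma_l$ with $l>d$, the wall is also a graph over the other variables. By Lemma 3(a), we may therefore choose $\omega_M$ so that, in addition, $H_{s+2}$ is invertible and $J_{Me_k}(s+1)\ne0$. By (6), $Y_n(\delta)$ then has a pole at $\omega_M$, with coefficient

$$
J_{Me_k}(s+1)\,O_{Me_k,Ne_j}\ne0 .
$$

A term $Y_n(\delta^*)$ of (18) can be singular at $\omega_M$ only if

$$
M\gamma_k+\delta=m\cdot\gamma+\delta^*\quad\text{for some pure } m.
$$

On the side containing $\delta$, this forces $\delta^*=\delta$. So the other side must contain such a $\delta^*$. It is the unique rate on that side that is congruent to $\delta$ modulo the conductance rates, and hence it does not depend on $k$.

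Write $\delta-\delta^*=\sum_{i\le d}p_i\gamma_i$. The last display gives $p_i\ge0$ for $i\ne k$. Taking $k=1$ and $k=2$ shows that all $p_i\ge0$. Exchanging the roles of $\delta$ and $\delta^*$ shows that all $p_i\le0$. Thus the current rates agree after renumbering.

Comparing the coefficients of the poles in (18) now gives $b_l^2=b_l'^{\,2}$ at $\omega_M$, and by continuity at $\omega$. The two models coincide on $U$. This contradicts Section 4.2 and proves Theorem 1. ∎

## 5 One conductance with a general correlation function: proof of Theorem 2

Stationary Gaussian processes are reversible, so we write

$$
X_t=\int_0^tG(t')\,dt',\qquad w_t=e^{-X_t},\qquad W_t=\int_t^\infty w_{t'}\,dt',\qquad u=W_0 .
$$

### 5.1 The mean conductance

The stationary process $u_t=W_t/w_t$ obeys $\frac d{dt}\log u_t=G-1/u_t$. Average this equation over $[0,T]$. The left side tends to zero in probability, and $G$ is ergodic because $C$ is integrable. Hence

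$$
\beta=\langle1/u\rangle .
$$

The analogous identity for Lévy processes is well known (Bertoin and Yor, 2005).

### 5.2 Interpolation between two correlation functions

It remains to show that distinct $C_0,C_1\in\mathcal C$, with the same $\beta$, give different laws of $u$. Put $\tilde C=C_1-C_0$. By analyticity and boundedness, there are $m\in\mathbb N$, $c_*\ne0$ and $K$ such that

$$
\tilde C(t)\sim c_*|t|^m\quad(t\to0),\qquad |\tilde C(t)|\le K|t|^m\quad\text{for all } t. \tag{19}
$$

For $0\le r\le1$, let $G=\beta+\sqrt{1-r}\,y_0+\sqrt r\,y_1$, where $y_0,y_1$ are independent centered Gaussian processes with covariances $C_0,C_1$. The covariance of $G$ is $C_r=C_0+r\tilde C$. Define

$$
Z_r=\langle e^{-ku}\rangle,\qquad \mathbb E f=\langle fe^{-ku}\rangle/Z_r,\qquad k=\Lambda^3 .
$$

Below, $c$ and $K$ denote positive constants that are independent of $r$ and of large $\Lambda$. All limits are uniform in $r$.

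The first and second functional derivatives of $u$ with respect to $G$ are $-W_t$ and $W_{\max(t,t')}$. The Gaussian interpolation formula (see Kahane, 1986) therefore gives

$$
2\,\partial_r\log Z_r=\int_0^\infty\!\!\int_0^\infty\tilde C(t-t')\;\mathbb E\big[k^2W_tW_{t'}-kW_{\max(t,t')}\big]\,dt\,dt' . \tag{20}
$$

To justify this, first apply the formula to $\exp(-k\int_0^Tw_t\,dt)$, and then let $T\to\infty$. For fixed $k$, the second derivatives of this functional are bounded by a constant times $\min(1,W_{\max(t,t')})$. The mean of this bound decays exponentially, by the moment estimate used in Lemma 1. So dominated convergence applies.

We show that, for large $k$, the right side of (20) has the sign of $c_*$ for every $r$.

### 5.3 The tilted process

First we bound $Z_r$ from below. For suitable $K$, the set of paths

$$
\mathcal A=\{X_t\ge\beta t/2-K\ \text{for all } t\ge0\}
$$

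has probability at least $1/2$. By the Cameron-Martin formula and the Cauchy-Schwarz inequality, its translate by $\Lambda C_r$ has probability at least $\frac14e^{-\Lambda^2C_r(0)}$. Since $\int_0^tC_r\ge c\min(t,1)$, we have $u\le K/\Lambda$ on this translate. Hence $Z_r\ge e^{-K\Lambda^2}$. As $\mathbb Ee^{ku}=1/Z_r$, it follows that

$$
\mathbb Eu^q\le K\Lambda^{-q}\qquad(0<q\le4). \tag{21}
$$

Let $\ell$ be a finite linear combination of values of $G-\beta$, or its integral over a bounded interval. Let $\sigma_\ell^2$ be its variance before tilting. Then

$$
|\mathbb E\ell|\le K\Lambda\sigma_\ell,\qquad \mathbb Ee^{\ell-\mathbb E\ell}\le e^{\sigma_\ell^2/2}. \tag{22}
$$

The first inequality follows by optimizing over $z$ in $e^{z\mathbb E\ell}\le\mathbb Ee^{z\ell}\le e^{z^2\sigma_\ell^2/2}/Z_r$. For the second, put $h(t)=\langle G(t)\ell\rangle$. The Cameron-Martin formula gives

$$
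\log\mathbb Ee^{z\ell}=\tfrac12z^2\sigma_\ell^2+\log\big\langle e^{-ku(G+zh)}\big\rangle-\log Z_r . \tag{23}
$$

The functional $u$ is convex in $G$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this to Riemann sums and passing to the limit, we see that the middle term of (23) is concave in $z$. It therefore lies below its tangent at $z=0$, which proves (22).

Put $\bar G(t)=\mathbb EG(t)$ and $g=\bar G(0)$. For $\ell=G(t)-\beta$ we have $h\ge0$, so the middle term of (23) is nondecreasing in $z$. With (22), this gives

$$
\bar G(t)\ge\beta,\qquad g\le K\Lambda,\qquad |\bar G(t)-g|\le K\Lambda\sqrt t . \tag{24}
$$

By (21), Jensen's inequality and (24),

$$
\frac K\Lambda\ge\mathbb Eu\ge\int_0^{\Lambda^{-2/3}}e^{-gt-K}\,dt\ge c\min(1/g,\Lambda^{-2/3}).
$$

Thus $c\Lambda\le g\le K\Lambda$. Using (24) again, we obtain

$$
\mathbb EX_t\ge c\Lambda\min(t,1)+\beta t/2. \tag{25}
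$$

### 5.4 The sign of the derivative

Write $\|\cdot\|$ for the $L^2$ norm under $\mathbb E$. For $t\le1$, (22) and (25) give $\|w_t\|\le Ke^{-c\Lambda t}$.

Now let $t\ge1$. The variance of $X_t$ before tilting is at most $Kt$. So, for a small fixed $p\in(0,1/2)$, we have $\mathbb Ew_t^{2p}\le e^{-c(\Lambda+t)}$. By (22) and $\bar G\ge0$, the mean of $w_t^{-1}\int_t^{t+1}w$ is bounded. The Cauchy-Schwarz inequality and summation over unit intervals then give $\mathbb EW_t^p\le Ke^{-c(\Lambda+t)}$. Since $W_t^2\le u^{2-p/2}W_t^{p/2}$, (21) and Cauchy-Schwarz yield

$$
\|W_t\|\le Ke^{-c(\Lambda+t)}\qquad(t\ge1).
$$

Combining the two ranges, and using $g+t/g\ge2\sqrt t$, we get

$$
\|gW_{t/g}\|\le Ke^{-c\sqrt t}\qquad(t\ge0). \tag{26}
$$

For bounded $t$, (24) gives $\mathbb EX_{t/g}=t+O(\Lambda^{-1/2})$, and the variance of $X_{t/g}$ before tilting is $O(\Lambda^{-2})$. By (22), $\|w_{t/g}-e^{-t}\|\to0$ uniformly on bounded intervals. Together with (26), this shows that $\|gW_{t/g}-e^{-t}\|\to0$.

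Rescale both times in (20) by $g$. By (19), (26) and dominated convergence,

$$
2\,\partial_r\log Z_r=k^2g^{-4-m}\,[\,c_*\,m!+o(1)\,]+O(kg^{-3-m}).
$$

Here we used $\int_0^\infty\int_0^\infty|t-t'|^me^{-t-t'}dt\,dt'=m!$. Since $k/g\to\infty$, the first term dominates. Hence $Z_0\ne Z_1$ for large $k$, and the laws of $u$ differ.

For the last assertion of the theorem, note that $V=E+\beta(\Delta-E)u$. Shifting $G$ by large positive and negative multiples of $C$ shows that $u$ has essential infimum $0$ and is unbounded. So the support of $V$ determines $E$ and the sign of $\Delta-E$. Choose the unit of time so that $\beta|\Delta-E|=1$. The law of $V$ then gives the law of $u$, and with it $\beta$, $C$ and $\Delta$. ∎

## 6 Finitely many measurements

A holding current, divided by the capacitance, adds a constant $I$ to the right side of (1). It replaces $V$ by $V+Iu$. Let $\Theta$ be the manifold of nondegenerate models with given $d$ and $D$. Its dimension is $P=2D+d+2$. For one excitatory and one inhibitory conductance without current noise, $P=8$. We disregard the numbering of the sources.

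**Corollary.** *(a) Suppose the conclusion of Theorem 1 holds for $\theta$. Then the voltage laws at $I=0$ and at one known $I\ne0$ determine $\theta$, including the unit of time, among models with at most $D$ sources.*

*(b) For such a $\theta$, any bin width $h>0$ and almost every $(v_1,\dots,v_P)$, the $P$ probabilities $\Pr(v_k<V<v_k+h)$ determine $\theta$ within $\Theta$, up to the unit of time.*

*(c) Almost every choice of $2P+1$ holding currents has the following property. Any two models in $\Theta$ with the same voltage laws at these currents have the same $\beta$ and the same total conductance covariance $\sum_{j\le d}a_j^2e^{-\gamma_j|t|}$.*

*Proof.* (a) Speeding up the model by a factor $c$ turns the second law into that of $V+Iu/c$. Since $u>0$, the mean of $\arctan(V+Iu/c)$ is strictly monotone in $c$.

For (b) and (c) we use the dimension count of Sontag (2002). Let $\mathcal Y$ be an analytic manifold of dimension $q$, and let $\mathcal Z\subset\mathcal Y\times\mathbb R$ be a common zero set of analytic functions. Remove from $\mathcal Y$ the closed set of points whose fiber is all of $\mathbb R$. The remaining fibers are discrete. The analytic set

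$$
\{(y,v_0,\dots,v_q):(y,v_k)\in\mathcal Z\text{ for all }k\}
$$

then has dimension at most $q$, so its projection to $\mathbb R^{q+1}$ is null. Thus, for almost every choice of $q+1$ real numbers, any fiber containing them all is the whole line.

For (b), let $\mathcal Y$ consist of the models in $\Theta$ with $Q=1$, so that $q=P-1$. Let $\mathcal Z$ express equality of the bin probability at $v$ with that of $\theta$. This is an analytic condition by Lemma 2(d). Equality for all $v$ implies equality of the laws.

For (c), let $\mathcal Y=\Theta\times\Theta$, and let $\mathcal Z$ express equality of the two densities at holding current $I$. If the laws of $V+Iu$ agree for all $I$, we divide by $I$ and let $I\to\infty$. The laws of $u$ then agree, and Theorem 2 applies. ∎

## 7 Conclusions

The stationary voltage distribution contains much more information than its known approximations. Under the assumptions of Theorem 1, and for almost all time constants, it determines the model among those with no more sources. It therefore determines the law of the whole voltage process, up to the unit of time. If the capacitance is known, the two recordings of the standard estimation method also fix that unit. In principle, correlation times and reversal potentials need not be supplied from other experiments.

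Our first proof uses the power-law tails of the density, which, as L&L point out, are an artifact of the diffusion approximation. The conclusion does not require observing these tails. The density is analytic, and the bins in part (b) of the corollary may all lie in the physiological range.

Three issues remain. First, the proof of Theorem 1 does not decide whether a given numerical parameter set is exceptional. Theorem 2 and part (c) of the corollary have no exceptional models. Second, Theorem 1 does not exclude competing models with more sources than the true one. Third, we have no stability estimate. For weak noise the density is nearly Gaussian, so we expect that recovering correlation times from it requires long recordings and is sensitive to the shot-noise character of real input.

## Appendix: Analytic dependence on the parameters

We prove Lemma 2. Since $a$ and $b$ are independent, we can choose affine coordinates $y$ on $\mathbb R^D$ that depend analytically on $\theta$ and have $y_1=G$ and $y_2=B$. (In this appendix $y$ denotes these coordinates.) Let $\pi_\theta(y)$ be their Gaussian density. Multiplication by $\sqrt{\pi_\theta}$ identifies $L^2(\mu)$ with $L^2(dy)$. Put

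$$
\mathcal V=\{f:\ f,\ \nabla f,\ |y|f\in L^2(dy)\}.
$$

In this representation $F=y_2+iy_1$ is a fixed bounded map $\mathcal V\to L^2$, and

$$
H_s=\sum_j\gamma_j\big(\partial_{x_j}^2-\tfrac14x_j^2+\tfrac12\big)-sy_1 ,
$$

with $x$ expressed through $y$. By "analytic" we mean locally extendable to a holomorphic function with values in $\mathcal V$, or in the bounded operators between the spaces indicated.

**Parts (a) and (b).** The operators $H_s:\mathcal V\to\mathcal V^*$ are analytic, because their coefficients are. The vectors $1$ and $\phi_{n,s}$ become polynomials times Gaussians, with analytic coefficients. This proves (a).

Let $P_m=\phi_{m,s}(\phi_{m,s},\cdot)$ and $\varepsilon_m=\delta+m\cdot\gamma-\lambda(s)$. Sum over the indices with $\varepsilon_m=0$ at the base point. The operator $\delta-H_s+\sum P_m$ is an isomorphism $\mathcal V\to\mathcal V^*$ there, so it has an analytic inverse nearby. Adding $\sum[\varepsilon_m^{-1}-(1+\varepsilon_m)^{-1}]P_m$ to this inverse gives $(\delta-H_s)^{-1}$. This proves (b).

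**Part (c).** Choose $0<2p<q<\min(1,\beta/Q)$, locally uniformly in $\theta$. For $\xi>0$, let $\Phi(\xi,x)=\langle e^{i\xi V}\mid x(0)=x\rangle$. Apply stationarity to the functions $f(x)\int\chi(\xi)e^{i\xi V}d\xi$, where $f$ and $\chi$ are test functions. This gives, in the sense of distributions,

$$
(H_0-G\,\xi\partial_\xi+i\xi B)\,\Phi=0 .
$$

By Lemma 1, $\|\Phi-e^{-\xi}\|^2_{L^2(\mu)}\le K\min(\xi^q,1)$. With $\xi=e^r$, the function

$$
\psi_\theta(r,y)=e^{-pr}(\Phi-e^{-\xi})\sqrt{\pi_\theta}
$$

therefore lies in $L^2(dr\,dy)$. It satisfies

$$
(H_p+S)\psi_\theta=-e^{(1-p)r-e^r}(y_1+iy_2)\sqrt{\pi_\theta},\qquad S=-y_1\partial_r+ie^ry_2 . \tag{27}
$$

The operator $S$ is formally skew-adjoint and does not depend on $\theta$.

Put $\mathcal X=L^2(\mathbb R;\mathcal V)$. We claim that, for either sign, if $\psi\in L^2$ and $(H_p\pm S)\psi\in\mathcal X^*$, then

$$
\psi\in\mathcal X,\qquad\|\psi\|_{\mathcal X}\le K\|(H_p\pm S)\psi\|_{\mathcal X^*}. \tag{28}
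$$

Since $\lambda(p)<0$, the operator $-H_p$ is coercive on $\mathcal V$. Suppose first that $\psi$ is smooth and compactly supported in $r$, with values in $L^2(dy)$. Then $S\psi\in\mathcal X^*$, hence $H_p\psi\in\mathcal X^*$, and expansion in eigenfunctions gives $\psi\in\mathcal X$. Moreover $\mathrm{Re}\int\bar\psi\,S\psi=0$, so coercivity gives (28).

For general $\psi$, multiply by a cutoff $\chi(r/R)$ and then mollify in $r$. Multiplication by $y_1$ or $y_2$ is bounded from $L^2$ to $\mathcal X^*$. The commutator of $S$ with the cutoff therefore contributes $O(1/R)$ in $\mathcal X^*$. For fixed $R$, the commutator with the mollifier tends to zero in $\mathcal X^*$. Passing to the limit proves (28).

Let $\mathcal D=\{\psi\in\mathcal X:S\psi\in\mathcal X^*\}$, with the graph norm. This Banach space does not depend on $\theta$. By (28), the map $H_p+S:\mathcal D\to\mathcal X^*$ is injective and has closed range. An element of $\mathcal X$ that annihilates the range solves $(H_p-S)\psi=0$, and so vanishes by (28). Thus $H_p+S$ is an isomorphism. This operator and the right side of (27) are analytic in $\theta$. Hence $\psi_\theta$ is analytic with values in $\mathcal X$.

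For $\mathrm{Re}\,s<1$, Euler's integral gives

$$
(V+i)^s=i^s\Big[2^s+\frac1{\Gamma(-s)}\int_0^\infty\xi^{-s-1}e^{-\xi}\big(e^{i\xi V}-e^{-\xi}\big)\,d\xi\Big].
$$

After taking conditional means, the integral becomes $\int e^{(p-s)r-e^r}\psi_\theta(r,\cdot)\,dr$. Its kernel is holomorphic in $s$, with values in $L^2(dr)$, for $\mathrm{Re}\,s<p$. This proves (c).

**Part (d).** Let $\varphi_\theta(\xi)=\langle e^{i\xi V}\rangle$. We have shown that $\varphi_\theta-e^{-\xi}$ extends holomorphically in $\theta$, with values in $L^2(\xi^{-2p-1}d\xi)$. Let $\theta+v$ denote the model with $\Delta$ and all $E_j$ increased by $v$. The identity $\varphi_{\theta+v}=e^{i\xi v}\varphi_\theta$ holds for real arguments, and therefore for nearby complex ones. Thus $\varphi_\theta=e^{-\epsilon\xi}\varphi_{\theta-i\epsilon}$ for small $\epsilon>0$. It follows that

$$
\frac1\pi\int_0^\infty e^{-i\xi v}\varphi_\theta(\xi)\,d\xi
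$$

converges and is jointly holomorphic for $|\mathrm{Im}\,v|<\epsilon$. For real arguments its real part is $\rho_\theta(v)$. ∎
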